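# Sequential $C(\alpha)$-type tests for scalar hypotheses in unidentified and nonstationary location and scale models, with uniform inference for GARCH

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper constructs a $C(\alpha)$-type test of a scalar restriction that needs no consistent estimator of the nuisance parameters. The setting is a time series model for a conditional mean or a conditional variance. The standardized errors are martingale differences, with conditional variances bounded below and bounded conditional moments of some order above two. The tested function is bounded, and it and the model can be approximated on a grid of $\exp(n^{o(1)})$ points.

Under these conditions alone, the statistic has a uniform $\chi^2_1$ null limit. Parameters may be on a boundary or unidentified, the information may be singular or infinite, and the data may be nonstationary. At stationary, identified, nonsingular points of a smooth model with constant error variance, no first-order precision is lost relative to the usual $C(\alpha)$ test.

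For GARCH$(p,q)$ models whose i.i.d. innovations have more than four moments, we obtain confidence intervals with exact asymptotic coverage. This holds uniformly over bounded coefficients, with the intercept bounded away from zero. Zero coefficients, common roots and explosive volatility are included, and no moment condition is placed on a stationary law of the returns. For each ARCH$(\infty)$ coefficient, the length of the interval is uniformly of order $n^{-1/2}$.

## 1 Introduction

The $C(\alpha)$ test of Neyman (1959) removes the effect of nuisance parameters by making the score of interest orthogonal to their scores. Dufour and Tuvaandorj (2025) give it a likelihood ratio form, LRC$_\alpha$, and show that its chi-square limit survives boundary parameters and failure of the information matrix equality. They assume a root-$n$-consistent estimator of the whole parameter, an asymptotically normal score, and a finite nonsingular limiting Hessian.

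These assumptions often fail on the boundary itself. Consider a stationary Gaussian ARCH(2) model with $\alpha_1=0$ and $3\alpha_2^2\ge1$. The odd and even observations are independent and have infinite fourth moments, so the score for $\alpha_1$ has infinite variance. In a GARCH(1,1) model, $\beta_1$ is unidentified when $\alpha_1=0$. Away from the boundary, explosive volatility prevents consistent estimation of the intercept (Francq and Zakoïan, 2012). A researcher does not know which case applies.

This paper shows that, for a scalar restriction in a conditional location or scale model, all three assumptions can be dropped. We replace the projection on nuisance scores by a sequential rule that uses only the one-step predictions of the model. The rule involves no derivatives and no randomization. Under the error and grid conditions of Section 4, it has three properties.

1. **Validity.** The resulting $t$-ratio is asymptotically standard normal along every sequence of data generating processes (Theorem 4.1).

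2. **Precision.** The standard error is bounded by an $n^{o(1)}$ factor times the range of the tested function over parameters that predict almost as well as the truth, plus $O(n^{-3/2})$ (Theorem 4.2). At regular stationary points with constant error variance, it is asymptotically no larger than the usual one. With finite information and a mean-square differentiability condition, the test is equivalent to the $C(\alpha)$ test there (Theorem 4.3).

3. **Uniform inference for GARCH.** With i.i.d. innovations, one interval is valid over an entire box of GARCH$(p,q)$ coefficients. Its length is uniformly of order $n^{-1/2}$ for every ARCH$(\infty)$ coefficient. These include each $\alpha_j$ of an ARCH$(p)$ model and $\alpha_1$ of any GARCH model (Theorem 5.1).

Validity alone could be obtained from a random number generator. The contribution is that one procedure has all three properties.

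Earlier work treats these irregularities one or two at a time. Boundary and inequality constraints are studied by Andrews (2001), Ketz (2018), Cavaliere et al. (2022), Cox (2026), Fry (2026) and Shedden and Ekvall (2026). Weakly identified nuisance parameters are handled through projection, bounds or nonstandard critical values by Chaudhuri and Zivot (2011), Andrews and Cheng (2012) and Andrews and Mikusheva (2016). Mikusheva (2007) establishes uniform inference for autoregressions up to a unit root.

For GARCH models, Francq and Zakoïan (2007) allow zero coefficients under stationarity, with a sixth moment of the returns or a restriction on the pattern of zeros. Jensen and Rahbek (2004) and Francq and Zakoïan (2012) treat nonstationary GARCH(1,1) at fixed parameter values. We know of no earlier procedure with the properties in Theorem 5.1.

Several ingredients are borrowed.

- The comparison with one-dimensional submodels goes back to Stein (1956) and Donoho (1994). Balancing weights are used for debiasing by Hirshberg and Wager (2021).
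- Predictable instruments and variance stabilization appear in Lai and Siegmund (1983), So and Shin (1999) and Luedtke and van der Laan (2016).
- The closest construction is that of Deshpande et al. (2018), who build predictable debiasing weights for linear regression with adaptive designs.
- Our screening step combines pairwise testing (Birgé, 2006) with the truncation method of Catoni (2012), and is followed by the halving argument of online learning.
- Our sign rule is a vector balancing strategy in the sense of Spencer (1977). The weight update is a version of that in Cesa-Bianchi, Mansour and Stoltz (2007).

Section 2 defines the statistic. Section 3 explains it heuristically for a subvector hypothesis. Section 4 states the assumptions and general results. Section 5 treats GARCH models, and Section 6 concludes. All proofs are in the Appendix.

**Notation.** Let $\tau(x)=\max\{-1,\min(1,x)\}$ and $\operatorname{sgn}(0)=1$. Expectation given $\mathcal F_t$ is $E_t$. A sequence is predictable if its $t$-th term is $\mathcal F_{t-1}$-measurable. We write "w.p.a.1" for "with probability approaching one".

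## 2 Sequential $C(\alpha)$-type test

Let $y_1,\dots,y_n$ be adapted to a filtration $(\mathcal F_t)$. For each $\theta$ in a set $\Theta$, the model supplies an observable, predictable index $h_t(\theta)$. The residual is $\xi_t(\theta)=\xi(y_t,h_t(\theta))$, where either
$$
\xi(y,h)=y-h\quad\text{(location)},\qquad\text{or}\qquad \xi(y,h)=ye^{-h}-1,\ \ y\ge0\quad\text{(scale)}.
$$
The first residual corresponds to least squares. The second corresponds to Gaussian quasi-likelihood, with $y_t$ a squared return and $h_t$ its log conditional variance.

The true parameter $\theta_0$ may be $\mathcal F_0$-measurable, so that it can include initial values. We take $h_t(\theta_0)$ to be predictable and write $e_t=\xi_t(\theta_0)$. For a function $\psi:\Theta\to\mathbb R$, the hypothesis is
$$
H_0(\psi_0):\ \psi(\theta_0)=\psi_0 .
$$

Choose a finite nonrandom grid $\Theta_n\subset\Theta$ and an integer $L=L_n$. For grids of polynomial size, $L=\lceil\log^2n\rceil$ will do. Put
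$$
\iota=\frac1{L\sqrt n},\qquad B=\frac{\sqrt n}{L^5}.
$$

**Step 1: screening.** Let $D_i(\theta',\theta)=\tau(h_i(\theta')-h_i(\theta))$. Let $\mathcal S_t$ consist of the points $\theta\in\Theta_n$ such that, for all $\theta'\in\Theta_n$ and all $s\le t$,
$$
\sum_{i\le s}\tau\!\left(\frac{D_i(\theta',\theta)\,\xi_i(\theta)}{L}\right)\le\frac1{4L}\sum_{i\le s}D_i(\theta',\theta)^2+3L. \tag{2.1}
$$
Thus $\Theta_n=\mathcal S_0\supset\mathcal S_1\supset\cdots$. Let $\hat h_t$ be the median of the values $h_t(\theta)$, $\theta\in\mathcal S_{t-1}$, and set
$$
\hat\xi_t=\xi(y_t,\hat h_t),\qquad d_t(\theta)=\tau(h_t(\theta)-\hat h_t).
$$

**Step 2: orthogonalization.** Form blocks $I_b=\{(b-1)L+1,\dots,bL\}$ for $b\le\bar b=\lfloor n/L\rfloor$. Start from $\kappa_1=n$ and two systems of weights $W_1^+(\theta)=W_1^-(\theta)=1$.

At the start of block $b$, let $\pi_b^\pm$ be the probability distribution on $\mathcal S_{(b-1)L}$ proportional to $W_b^\pm$. For a function $f$ on the grid, write
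$$
\langle f\rangle_b=\sum_\theta\{\pi_b^+(\theta)-\pi_b^-(\theta)\}f(\theta).
$$
For $t\in I_b$, define
$$
g_t=\min\left\{n,\ \frac{|\langle d_t\rangle_b|+\iota}{\langle\psi\rangle_b}\right\},\qquad
w_t=\operatorname{sgn}(\langle d_t\rangle_b)\min\{L,\kappa_bg_t\}, \tag{2.2}
$$
with $g_t=n$ if $\langle\psi\rangle_b\le0$. The instrument $w_t$ is predictable. Set $w_t=0$ for $t>\bar bL$.

At the end of the block, let $\psi_b$ be the minimum of $\psi$ on $\mathcal S_{(b-1)L}$, and compute
$$
a_b=\frac1{\kappa_b}\sum_{t\in I_b}w_t^2,\qquad
m_b(\theta)=a_b\{\psi(\theta)-\psi_b\}-\sum_{t\in I_b}w_td_t(\theta),\qquad
R_b(\theta)=\frac1{4L}\sum_{t\in I_b}d_t(\theta)^2 .
$$
With $z_b^\pm=\pm n^{-1/4}m_b-R_b$, update
$$
W_{b+1}^\pm=W_b^\pm\exp\{z_b^\pm-(z_b^\pm)^2\},\qquad
\kappa_{b+1}=\kappa_b\exp\Big[n^{-3/4}\sum_{t\in I_b}\{1-w_t^2\min(\hat\xi_t^2,L)\}\Big]. \tag{2.3}
$$

**Step 3: the statistic.** Let $\hat\theta$ be any element of $\mathcal S_n$, and let $A=\sum_ba_b$. Define
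$$
\tilde\psi=\psi(\hat\theta)+\frac1A\sum_{t\le n}w_t\{B\tau(\hat\xi_t/B)-d_t(\hat\theta)\},\qquad
\hat s=\frac{\sqrt n}{A},\qquad
T_n(\psi_0)=\frac{\tilde\psi-\psi_0}{\hat s}. \tag{2.4}
$$
The test rejects when $\mathrm{SC}_\alpha(\psi_0)=T_n(\psi_0)^2$ exceeds the $1-\alpha$ quantile of $\chi^2_1$. Inverting it gives the usual normal interval with center $\tilde\psi$ and standard error $\hat s$.

If some $\mathcal S_t$ is empty, set all later instruments to zero, put $\hat s=\infty$ and $T_n=0$, and report the whole line. This event has vanishing probability.

**Comparison with the $C(\alpha)$ and LRC$_\alpha$ statistics.** Those statistics correct a preliminary estimator with a score and an inverse Hessian. In (2.4), $w_t$ takes the place of the effective score direction. Neyman orthogonality is replaced by the relation
$$
\sum_{t\le n}w_t\{d_t(\theta)-d_t(\theta')\}=A\{\psi(\theta)-\psi(\theta')\}+O(\sqrt n/L)\qquad\text{for all }\theta,\theta'\in\mathcal S_n. \tag{2.5}
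$$
This relation concerns finite differences. It holds whatever the shape of $\mathcal S_n$, so $\hat\theta$ need not be close to $\theta_0$.

**Robustness properties.** The sign of $w_t$ and the choice of $a_b$ enforce (2.5). The factor $\kappa_b$ keeps the conditional variance of $\sum w_te_t$ close to $n$. Neither mechanism needs a law of large numbers for $h_t(\theta)$. Since (2.3) uses squared residuals, the information matrix equality is not needed either.

## 3 Subvector hypothesis

This section is heuristic. Take $h_t(\theta)=X_{1t}\theta_1+X_{2t}'\theta_2$ and $\psi(\theta)=\theta_1$, and ignore $\iota$ and the truncations. When $\langle\theta_1\rangle_b>0$, (2.2) reads
$$
w_t=\kappa_b(X_{1t}+X_{2t}'\gamma_b),\qquad \gamma_b=\langle\theta_2\rangle_b/\langle\theta_1\rangle_b .
$$
In each block, the procedure therefore uses the score of a one-dimensional submodel. Whatever $\gamma_b$ is, this submodel contains at least the efficient information for $\theta_1$. This is the source of the precision bounds.

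A wrong $\gamma_b$ leaves $w_t$ correlated with $X_{2t}$. The correlation accumulates in $m_b$, moves $\pi^+$ and $\pi^-$ in opposite directions, and changes $\gamma_{b+1}$ so as to offset it. With stationary regressors, this feedback reproduces the usual effective regressor. In general $\gamma_b$ need not converge, but the accumulated correlation remains small.

## 4 Asymptotic validity

The model, the true parameter and the distribution of the data may all depend on $n$. The constants $K\ge1$ and $\nu\in(0,1]$ do not.

**Assumption 1 (Errors).** Almost surely, for all $t\le n$,
$$
E_{t-1}e_t=0,\qquad v_t\equiv E_{t-1}e_t^2\ge1/K,\qquad E_{t-1}|e_t|^{2+\nu}\le K .
$$

**Assumption 2 (Approximation by a grid).** We have $|\psi|\le K$ and, for large $n$, $\max\{\log n,\log|\Theta_n|\}\le L=n^{o(1)}$. There is an $\mathcal F_0$-measurable $\theta^*\in\Theta_n$ such that w.p.a.1
$$
\max_{t\le n}|h_t(\theta^*)-h_t(\theta_0)|\le n^{-1},\qquad|\psi(\theta^*)-\psi(\theta_0)|\le n^{-2}.
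$$

Assumption 2 limits only the size of the model. A grid of polynomial size satisfies it if $\Theta$ is a bounded subset of $\mathbb R^d$, $\psi$ is bounded and Lipschitz, and w.p.a.1 all the $h_t$ are Lipschitz with a constant polynomial in $n$.

One example is an ARMA model with zero initial values and all roots on or outside the unit circle, because its filter coefficients grow at most polynomially. Unit roots and common roots are allowed.

**Theorem 4.1 (Null distribution).** *Under Assumptions 1 and 2,*
$$
T_n(\psi(\theta_0))=n^{-1/2}\sum_{t\le n}w_te_t+o_P(1)\ \xrightarrow{d}\ \mathcal N(0,1).
$$
*In particular, $\mathrm{SC}_\alpha(\psi_0)\xrightarrow{d}\chi^2_1$ under $H_0(\psi_0)$.*

The theorem holds along arbitrary sequences. Convergence is therefore uniform over any class on which the two assumptions hold uniformly.

Since $T_n(\psi_0)=T_n(\psi(\theta_0))+\{\psi(\theta_0)-\psi_0\}/\hat s$, power is governed by $\hat s$. Define
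$$
\Delta_t(\theta)=\tau(h_t(\theta)-h_t(\theta_0)),\qquad
r_n=\max\Big\{|\psi(\theta)-\psi(\theta_0)|:\ \theta\in\Theta_n,\ \sum_{t\le n/2}\Delta_t(\theta)^2\le25L^2\Big\}.
$$

**Theorem 4.2 (Precision in general).** *Under Assumptions 1 and 2, there is a constant $C$ depending only on $K$ such that w.p.a.1*
$$
\hat s\le C\,(Lr_n+n^{-3/2}).
$$

At regular points the factor $L$ disappears. The next assumption allows boundary parameters and imposes no moments on $h_t$ or its derivatives.

**Assumption 3 (Regular point).** The distribution of the data does not depend on $n$, and $v_t=v$ is constant. The parameter is $\theta=(\vartheta,\zeta)$, where $\zeta$ may be absent. The component $\vartheta$ ranges over a compact convex subset of $\mathbb R^d$ with nonempty interior, $\vartheta_0$ is nonrandom, and $\psi$ is a fixed $C^2$ function of $\vartheta$ with derivative $\dot\psi$ at $\vartheta_0$.

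On a closed convex relative neighborhood $\mathcal V$ of $\vartheta_0$, there is a predictable, stationary and ergodic sequence of random $C^2$ functions $\bar h_t$ with the following properties, for every $\varepsilon>0$.

(a) $\max\{|h_t(\theta)-\bar h_t(\vartheta)|:\varepsilon n\le t\le n,\ \theta\in\Theta_n\cup\{\theta_0\},\ \vartheta\in\mathcal V\}=O_P(n^{-1})$.

(b) $L^{-2}\min\{\sum_{t\le\varepsilon n}\Delta_t(\theta)^2:\theta\in\Theta_n,\ \|\vartheta-\vartheta_0\|\ge\varepsilon\}\to\infty$ in probability.

(c) The gradient $\dot h_t$ of $\bar h_t$ at $\vartheta_0$ satisfies $P(c'\dot h_t\ne0)>0$ for every $c\ne0$.

Let
$$
V=\sup_{c\ne0}\frac{(\dot\psi c)^2}{E(c'\dot h_t)^2},
$$
where a ratio with infinite denominator is zero. If $H=E\dot h_t\dot h_t'$ is finite, then $V=\dot\psi H^{-1}\dot\psi'$, and $vV$ is the usual sandwich variance.

**Theorem 4.3 (No loss at regular points).** *Let Assumptions 1–3 hold.*

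*(i) We have $n\hat s^2\le vV+o_P(1)$.*

*(ii) Suppose also that $H$ is finite and $\dot\psi\ne0$. Suppose that, for some basis $c_1,\dots,c_d$ of $\mathbb R^d$, there are $\mathcal F_0$-measurable points $\theta_{n,i}\in\Theta_n$ with $\sqrt n(\vartheta_{n,i}-\vartheta_0)\xrightarrow{p}c_i$ and*
$$
\sum_{t\le n}\{h_t(\theta_{n,i})-h_t(\theta_0)-n^{-1/2}c_i'\dot h_t\}^2=o_P(1). \tag{4.1}
$$
*Then $n\hat s^2\xrightarrow{p}vV$ and*
$$
T_n(\psi(\theta_0))=(nvV)^{-1/2}\,\dot\psi H^{-1}\sum_{t\le n}\dot h_te_t+o_P(1). \tag{4.2}
$$

**Remark 4.4.**

(1) The square of the leading term in (4.2) is the leading term of the $C(\alpha)$ and LRC$_\alpha$ statistics based on the score $n^{-1}\sum\dot h_te_t$. When the assumptions of Dufour and Tuvaandorj (2025) also hold for this score, the three statistics differ by $o_P(1)$ under the null.

(2) Theorem 4.1 does not conflict with the impossibility results of Dufour (1997) or Hirano and Porter (2012). When $\psi$ is unidentified or nondifferentiable, $\hat s$ need not be of order $n^{-1/2}$.

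(3) The conditional mean or variance must be correctly specified, although the error distribution may be misspecified and may change over time. Dufour and Tuvaandorj (2025) allow general criterion functions and vector restrictions, which are not covered here.

(4) The exponents in Section 2 were chosen to keep the proofs short. The procedure takes $O(n|\Theta_n|^2)$ operations once the predictions are available. We make no claim about its performance at conventional sample sizes.

## 5 Application to GARCH models

Consider the model
$$
x_t=\sigma_t\epsilon_t,\qquad
\sigma_t^2=\omega+\sum_{i=1}^p\alpha_ix_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2,\qquad t\ge1, \tag{5.1}
$$
with fixed $p\ge1$ and $q\ge0$, and with
$$
\vartheta=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)\in[1/K,K]\times[0,K]^{p+q},
$$
where $K>1$ is arbitrary.

The innovations are i.i.d., and $\epsilon_t$ is independent of $\mathcal F_{t-1}$. They satisfy
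$$
E\epsilon_t^2=1,\qquad\operatorname{Var}(\epsilon_t^2)\ge1/K,\qquad E|\epsilon_t^2-1|^{2+\nu}\le K.
$$
The presample values of $x_t^2$ are observed. The presample variances $\zeta=(\sigma_0^2,\dots,\sigma_{1-q}^2)$ are nuisance parameters. All presample values are $\mathcal F_0$-measurable and are at most $n$ w.p.a.1.

Let $\sigma_t^2(\theta)$ be the solution of the variance recursion at $\theta=(\vartheta,\zeta)$, given the observed returns. We use the scale residual, with $y_t=x_t^2$ and $h_t(\theta)=\log\sigma_t^2(\theta)$.

The grid is geometric. Each coordinate ranges over the admissible values in
$$
\{0\}\cup\{Ue^{-k/n^3}:k=0,1,\dots,n^5\},
$$
where $U=K$ for the coordinates of $\vartheta$ and $U=n$ for those of $\zeta$. Take $L=\lceil\log^2n\rceil$.

Write $\alpha(z)=\sum_i\alpha_iz^i$ and $\beta(z)=\sum_j\beta_jz^j$. The ARCH$(\infty)$ coefficients $\phi_j$ are defined by the formal expansion
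$$
\frac{\alpha(z)}{1-\beta(z)}=\sum_{j\ge1}\phi_j(\vartheta)z^j .
$$
Thus $\phi_1=\alpha_1$ always, and $\phi_j=\alpha_j$ in an ARCH model.

**Theorem 5.1 (Uniform inference for GARCH).** *In the model just described, let $\psi$ be a fixed Lipschitz function of $\vartheta$. In (i) and (ii), the true parameter, the innovation law and the presample values may vary with $n$ in any way consistent with the conditions above.*

*(i) We have $T_n(\psi(\theta_0))\xrightarrow{d}\mathcal N(0,1)$.*

*(ii) If $\psi=\phi_j$ for a fixed $j\ge1$, then w.p.a.1 $\hat s\le Cn^{-1/2}$, where $C$ depends only on $K,\nu,p,q$ and $j$.*

*(iii) Suppose that $\psi$ is $C^2$, and that the process is strictly stationary and does not depend on $n$. If $q\ge1$, suppose also that at $\vartheta_0$ the polynomials $\alpha(z)$ and $1-\beta(z)$ have no common root, $\alpha(1)>0$ and $\alpha_p+\beta_q>0$. Then*
$$
n\hat s^2\le(E\epsilon_t^4-1)V+o_P(1).
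$$
*If in addition $q=0$, $H$ is finite and $\dot\psi\ne0$, then (4.2) holds.*

Parts (i) and (ii) include sequences approaching the boundary, the unidentified region or the frontier of stationarity at any rate. Part (iii) allows zero coefficients and infinite information. At interior points, its bound is the asymptotic variance of the Gaussian quasi-maximum likelihood estimator.

## 6 Conclusion

For scalar restrictions in conditional location and scale models, the chi-square limit of a $C(\alpha)$-type test can be obtained from conditions on the errors and on the size of the model alone. Identification, smoothness and stationarity affect only the length of the resulting interval. In GARCH models this gives uniform inference across boundary, unidentified and explosive cases, with root-$n$ length for the ARCH$(\infty)$ coefficients.

Two questions remain open here. One is an efficient version for several restrictions at once. The other is an implementation tuned for moderate samples.

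## A Proofs

Throughout, $n$ is large. The letter $C$ denotes a constant that does not depend on $n$ and may change from line to line. Every fixed power of $L$ is $o(n^\varepsilon)$ for every $\varepsilon>0$.

We use two consequences of Lenglart's inequality. A martingale whose conditional variance is $O_P(c_n)$ is $O_P(c_n^{1/2})$. A sum of nonnegative adapted terms whose conditional means sum to $O_P(c_n)$ is $O_P(c_n)$. Both statements also hold with $o_P$.

Put $u_t=1$ and $G(x)=x$ in the location case. Put $u_t=1+e_t$ and $G(x)=e^x-1$ in the scale case. Then
$$
\xi(y_t,h)=e_t+u_tG(h_t(\theta_0)-h),\qquad u_t\ge0,\quad E_{t-1}u_t=1,\quad E_{t-1}u_t^2\le1+K. \tag{A.1}
$$
The following inequalities are elementary:
$$
e^{\tau(x)}\le1+x+x^2,\qquad\tau(x)G(x)\ge0.6\,\tau(x)^2,\qquad|G(x)-x|\le x^2\ \text{ if }|x|\le1, \tag{A.2}
$$
$$
|\tau(x-y)|\le|\tau(x)|+|\tau(y)|,\qquad|\tau(x-y)-\tau(x)+\tau(y)|\le12\{\tau(x)^2+\tau(y)^2\}. \tag{A.3}
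$$
For the last one, note that the left side vanishes if $|x|,|y|\le1/2$ and never exceeds 3.

Write $\hat\Delta_t=\tau(\hat h_t-h_t(\theta_0))$. Assumptions 1 and 2 are in force in the four lemmas.

### Auxiliary lemmas

**Lemma A.1 (Screening).** *(a) Let $\theta^\circ\in\Theta_n$ be $\mathcal F_0$-measurable, with $Z\equiv\sum_{t\le n}\{\xi_t(\theta^\circ)-e_t\}^2=O_P(1)$. Then $\theta^\circ\in\mathcal S_n$ w.p.a.1. This applies to $\theta^*$.*

*(b) W.p.a.1, for all $t\le n$ and all $\theta\in\mathcal S_t$,*
$$
\sum_{i\le t}\Delta_i(\theta)^2\le25L^2,\qquad\sum_{i\le n}\hat\Delta_i^2\le CL^3,\qquad\sum_{i\le t}d_i(\theta)^2\le CL^3 .
$$

*Proof.* (a) Let $D_i=D_i(\theta',\theta^\circ)$. By (A.2), $E_{i-1}\exp\tau(D_ie_i/L)\le\exp(KD_i^2/L^2)$. Apply the maximal inequality for nonnegative supermartingales and a union bound over $\theta'$. With probability at least $1-|\Theta_n|e^{-2L}\ge1-e^{-L}$,
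$$
\sum_{i\le s}\tau(D_ie_i/L)\le KL^{-2}\sum_{i\le s}D_i^2+2L\qquad\text{for all }\theta'\text{ and }s.
$$
The function $\tau$ is 1-Lipschitz, and $|Dr|\le D^2/8+2r^2$. The left side of (2.1) at $\theta^\circ$ is therefore at most
$$
\Big(\frac K{L^2}+\frac1{8L}\Big)\sum_{i\le s}D_i^2+2L+\frac{2Z}L .
$$
Hence (2.1) holds w.p.a.1. For $\theta^*$, (A.1) and (A.2) give $|\xi_t(\theta^*)-e_t|\le2u_t/n$ for all $t$ w.p.a.1, so $Z=o_P(1)$.

(b) Now let $D_i=D_i(\theta^*,\theta)$ and $X_i=D_ie_i+u_iD_i^2/2$. The difference $\xi_i(\theta)-\xi_i(\theta^*)$ equals $G(h_i(\theta^*)-h_i(\theta))$ times a factor that is at least $e^{-1/n}u_i$ on the event in Assumption 2. On that event, (A.2) gives
$$
D_i\xi_i(\theta)\ge X_i-2u_i/n .
$$
We have $E_{i-1}X_i=D_i^2/2$ and $E_{i-1}X_i^2\le CD_i^2$. Applying the supermartingale argument to $-X_i$ shows that w.p.a.1
$$
\sum_{i\le t}\tau(X_i/L)\ge\Big(\frac1{2L}-\frac C{L^2}\Big)\sum_{i\le t}D_i^2-2L\qquad\text{for all }\theta\text{ and }t.
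$$
Also $\sum_i2u_i/(nL)=o_P(1)$. If $\theta\in\mathcal S_t$, comparison with (2.1) at $\theta'=\theta^*$ gives $\sum_{i\le t}D_i^2\le21L^2$. Since $|\Delta_i(\theta)^2-D_i^2|\le2/n$, the first bound follows.

At least half of the points of $\mathcal S_{t-1}$ have $|\Delta_t(\theta)|\ge|\hat\Delta_t|$. Therefore
$$
\sum_t\hat\Delta_t^2\le2\sum_{\theta}\ \sum_{t:\,\theta\in\mathcal S_{t-1}}\frac{\Delta_t(\theta)^2}{|\mathcal S_{t-1}|}.
$$
Order the grid points by decreasing time of removal. While the $j$-th point is retained, $|\mathcal S_{t-1}|\ge j$. Its inner sum is thus at most $(25L^2+1)/j$. Summing over $j$ gives the second bound. The third follows from (A.3). ∎

Let $\bar v_t=E_{t-1}\min(e_t^2,L)$. Then $0\le v_t-\bar v_t\le KL^{-\nu/2}$, so $1/(2K)\le\bar v_t\le K$. Define
$$
U_b=\sum_{t\in I_b}w_t^2\bar v_t,\qquad\lambda_1=\log n,\qquad\lambda_{b+1}=\lambda_b+n^{-3/4}(L-U_b).
$$

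**Lemma A.2 (Variance).** *We have $\max_b|\log\kappa_b-\lambda_b|=o_P(1)$ and $n^{-1}\sum_tw_t^2v_t\xrightarrow{p}1$. W.p.a.1,*
$$
\max_b|\lambda_b|\le3\log n,\qquad\Big|\sum_bU_b-n\Big|\le5n^{3/4}\log n,\qquad\sum_tw_t^2\le3Kn .
$$

*Proof.* The martingale $\sum w_t^2\{\min(e_t^2,L)-\bar v_t\}$ has increments bounded by $L^3$. Its maximum absolute value is $O_P(L^3\sqrt n)$.

Considering separately the cases $|\hat\Delta_t|<1$ and $|\hat\Delta_t|=1$, we get
$$
|\min(\hat\xi_t^2,L)-\min(e_t^2,L)|\le4L(1+u_t)|\hat\Delta_t| .
$$
Multiply by $w_t^2\le L^2$ and sum. By Cauchy–Schwarz and Lemma A.1, the total is $O_P(L^5\sqrt n)$. Both errors are $o_P(n^{3/4})$, which proves the first claim.

Work on the event $\max_b|\log\kappa_b-\lambda_b|\le1$, and note that $\iota/(2K)\le g_t\le n$. If $\lambda_b\ge\log n+1$, then $|w_t|=L$ throughout the block. In that case $U_b>L$ and $\lambda$ decreases. If $\lambda_b\le-2\log n-1$, then $|w_t|\le1/n$, so $U_b<L$ and $\lambda$ increases.

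Each step has size at most $KL^3n^{-3/4}=o(1)$, so $|\lambda_b|\le3\log n$ for all $b$. Summing the recursion gives the bound on $\sum U_b$. The remaining claims follow from the bounds on $\bar v_t$. ∎

For $t\in I_b$, let
$$
Q_t=\sum_\theta\{\pi_b^+(\theta)+\pi_b^-(\theta)\}\Delta_t(\theta)^2 .
$$
Call block $b$ *clean* if $Q_t+|\langle d_t\rangle_b-\langle\Delta_t\rangle_b|\le\iota/4$ for every $t\in I_b$.

**Lemma A.3 (Orthogonality).** *W.p.a.1, (2.5) holds and at most $CLn^{3/4}=o(\bar b)$ blocks are not clean.*

*Proof.* The argument is deterministic on the events of Lemmas A.1 and A.2. Let $C_0=\sqrt{3K}+1$, let $A_b=\sum_{j\le b}a_j$, and let $\bar R_j=\sum_\theta(\pi_j^++\pi_j^-)(\theta)R_j(\theta)$. We prove by induction on $b$ that, for all $\theta,\theta'\in\mathcal S_{bL}$,
$$
n^{-1/4}\sum_{j\le b}\{m_j(\theta)-m_j(\theta')\}+\sum_{j\le b}\bar R_j\le C_0\,n^{1/4}/L. \tag{A.4}
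$$
This is trivial for $b=0$. Suppose that it holds for all indices below $b$.

*The increments are small.* Fix $j\le b$ and $\theta,\theta'\in\mathcal S_{(j-1)L}$. By (A.4) at $j-1$, Cauchy–Schwarz and the two lemmas,
$$
A_{j-1}|\psi(\theta)-\psi(\theta')|\le C_0\sqrt n/L+2(3Kn\cdot CL^3)^{1/2}\le L^2\sqrt n .
$$
From (2.3), $\kappa_{i+1}^{-1}-\kappa_i^{-1}\le2Ln^{-3/4}a_i$ for every $i$. Hence $\kappa_j^{-1}\le n^{-1}+2Ln^{-3/4}A_{j-1}$. Since $a_j\le L^3/\kappa_j$,
$$
a_j|\psi(\theta)-\psi_j|\le3L^6n^{-1/4}\qquad\text{on }\mathcal S_{(j-1)L}. \tag{A.5}
$$
Thus $|m_j|\le L^2+1$ on that set. As $0\le R_j\le1/4$, we get $|z_j^\pm|\le1/2$ there.

*The total weight grows slowly.* Let $\Phi_j^\pm$ be the sum of $W_j^\pm$ over $\mathcal S_{(j-1)L}$. The retained sets decrease, and $e^{z-z^2}\le1+z$ for $z\ge-1/2$. Therefore
$$
\log(\Phi_{j+1}^+\Phi_{j+1}^-)-\log(\Phi_j^+\Phi_j^-)\le n^{-1/4}\langle m_j\rangle_j-\bar R_j .
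$$
Constants vanish under $\langle\cdot\rangle_j$, so the sign rule gives
$$
\langle m_j\rangle_j=a_j\langle\psi\rangle_j-\sum_{t\in I_j}|w_t|\,|\langle d_t\rangle_j|\le\iota\sum_{t\in I_j}|w_t| .
$$
The inequality is immediate if $\langle\psi\rangle_j\le0$. Otherwise it follows from $w_t^2/\kappa_j\le|w_t|g_t$ and (2.2). Since $\sum_t|w_t|\le\sqrt{3K}\,n$, summation gives
$$
\log(\Phi_{b+1}^+\Phi_{b+1}^-)+\sum_{j\le b}\bar R_j\le2L+\sqrt{3K}\,n^{1/4}/L. \tag{A.6}
$$

*Each retained weight is bounded below.* Let $\theta\in\mathcal S_{bL}$. By (A.5) and Lemma A.1,
$$
\sum_{j\le b}m_j(\theta)^2\le18L^{11}\sqrt n+2L^3\sum_{t\le bL}d_t(\theta)^2\le CL^{11}\sqrt n,\qquad\sum_{j\le b}R_j(\theta)\le CL^2 .
$$
Using $(z_j^\pm)^2\le2n^{-1/2}m_j^2+R_j$, we obtain
$$
\log W_{b+1}^\pm(\theta)\ge\pm n^{-1/4}\sum_{j\le b}m_j(\theta)-CL^{11}.
$$
Insert $W_{b+1}^+(\theta)W_{b+1}^-(\theta')\le\Phi_{b+1}^+\Phi_{b+1}^-$ in (A.6). Because $2L+2CL^{11}\le n^{1/4}/L$, this proves (A.4) at $b$. The threshold on $n$ does not depend on $b$, so the induction is complete.

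At $b=\bar b$, (A.4) applied to both orders of $\theta,\theta'$ gives (2.5). Taking $\theta=\theta'=\theta^*$ gives
$$
\sum_b\sum_{t\in I_b}\sum_\theta(\pi_b^++\pi_b^-)(\theta)\,d_t(\theta)^2\le4C_0n^{1/4}.
$$
By (A.3), $\Delta_t^2\le2d_t^2+2\hat\Delta_t^2$ and $|\langle d_t\rangle_b-\langle\Delta_t\rangle_b|\le12Q_t+24\hat\Delta_t^2$. The quantities in the definition of a clean block therefore sum over all $t$ to at most $Cn^{1/4}$. At most $CLn^{3/4}$ of them can exceed $\iota/4$. ∎

**Lemma A.4 (Precision).** *Suppose that $v_-\le v_t\le v_+$ for positive constants $v_\pm$. Let $J_b=L^{-1}\sum_{t\in I_b}g_t^2$. Let $J>0$ be any random variable, and let $\rho$ be the fraction of blocks with $J_b\ge J$. For each fixed $c>1$,*
$$
\frac A{n\sqrt J}\ge\frac{\sqrt{v_-}}{c\,v_+}\Big(\rho-\frac{1-\rho}{c-1}\Big)-o_P(1). \tag{A.7}
$$
*In particular, if $\rho\ge\rho_0>0$ w.p.a.1, then $\hat s\le C(nJ)^{-1/2}$ w.p.a.1, where $C$ depends only on $K$ and $\rho_0$.*

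*Proof.* Let $\kappa_*=\{c/(v_-J)\}^{1/2}$. Let $\chi$ equal 0 below $\log\kappa_*$, equal 1 above $\log(\sqrt c\,\kappa_*)$, and be linear in between. Put $\chi_b=\chi(\lambda_b)$. The argument is pathwise, and its remainders do not depend on $J$.

Expand a primitive of $\chi$ along the sequence $\lambda_b$. By Lemma A.2, w.p.a.1
$$
\Big|\sum_b\chi_b(\lambda_{b+1}-\lambda_b)\Big|\le4\log n+C\sum_b(\lambda_{b+1}-\lambda_b)^2\le5\log n .
$$
Consequently,
$$
\sum_b\chi_b(U_b-L)=o_P(n). \tag{A.8}
$$

Call a block good if $J_b\ge J$. If a good block has $\chi_b>0$, then $\kappa_b\ge(1-o_P(1))\kappa_*$. Since $\sum_{I_b}w_t^2\ge\min(L^2,\kappa_b^2LJ_b)$, it follows that $U_b\ge(c-o_P(1))L$. Every block has $U_b\ge0$. Hence (A.8) implies
$$
L\sum_{b\text{ good}}\chi_b\le n\,\frac{1-\rho}{c-1}+o_P(n).
$$
Using (A.8) again, together with Lemma A.2,
$$
\sum_b(1-\chi_b)U_b=L\sum_b(1-\chi_b)+o_P(n)\ge n\Big(\rho-\frac{1-\rho}{c-1}\Big)-o_P(n).
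$$
If $\chi_b<1$, then $\kappa_b\le(1+o_P(1))\,c\,(v_-J)^{-1/2}$. Also $a_b\ge U_b/(v_+\kappa_b)$. Summing over $b$ proves (A.7).

For the last claim, take $v_-=1/K$, $v_+=K$ and $c=2/\rho_0$. The bracket in (A.7) is then at least $\rho_0/2$. ∎

### Theorem 4.1

Assumption 1 gives $\max_t|e_t|=O_P(n^{1/(2+\nu)})$, so w.p.a.1 $\max_t|e_t|\le B/10$. On this event,
$$
|B\tau(\hat\xi_t/B)-e_t+u_t\hat\Delta_t|\le2B\hat\Delta_t^2 .
$$
Indeed, if $|\hat\Delta_t|<1$, then $\hat\xi_t$ is not truncated and the left side is at most $u_t\hat\Delta_t^2$, by (A.1) and (A.2). If $|\hat\Delta_t|=1$, the left side is at most $2B$.

After multiplication by $|w_t|\le L$, these errors sum to $O_P(BL^4)=o_P(\sqrt n)$. The martingale $\sum w_t(u_t-1)\hat\Delta_t$ has conditional variance $O_P(L^5)$. Moreover $|d_t(\theta^*)+\hat\Delta_t|\le1/n$ w.p.a.1. Therefore
$$
\sum_tw_tB\tau(\hat\xi_t/B)=\sum_tw_te_t+\sum_tw_td_t(\theta^*)+o_P(\sqrt n).
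$$
Since $A\le\sum|w_t|g_t=O_P(n^2)$, we also have $A\{\psi(\theta^*)-\psi(\theta_0)\}=O_P(1)$. Substitution in (2.4) gives
$$
\sqrt n\,T_n(\psi(\theta_0))=\sum_tw_te_t+\Big[A\{\psi(\hat\theta)-\psi(\theta^*)\}-\sum_tw_t\{d_t(\hat\theta)-d_t(\theta^*)\}\Big]+o_P(\sqrt n).
$$
Both $\hat\theta$ and $\theta^*$ lie in $\mathcal S_n$ w.p.a.1. By Lemma A.3, the bracket is $o_P(\sqrt n)$.

The martingale $n^{-1/2}\sum w_te_t$ has conditional variance tending to 1 in probability, by Lemma A.2. Its conditional Lyapunov sum is at most $KL^3n^{-\nu/2}\to0$. A martingale array with these two properties converges to $\mathcal N(0,1)$ (Hall and Heyde, 1980, Corollary 3.1; nested filtrations are not needed when the limiting variance is constant). ∎

### Theorem 4.2

By Lemma A.1, w.p.a.1 every block with $(b-1)L\ge n/2$ has $|\langle\psi\rangle_b|\le2r_n$. In these blocks $g_t\ge\min\{n,\iota/(2r_n)\}$. Apply Lemma A.4 with $\rho_0=1/3$ and $\sqrt J=\min\{n,\iota/(2r_n)\}$. ∎

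### Theorem 4.3

(i) Let $M_t$ be the larger of the suprema over $\mathcal V$ of the norms of the first and second derivatives of $\bar h_t$. It is finite almost surely. Put
$$
H_M=E[\dot h_t\dot h_t'1\{M_t\le M\}].
$$
By Assumption 3(c), $H_M$ is positive definite for large $M$. Let $V_M=\dot\psi H_M^{-1}\dot\psi'$.

On the unit sphere, the continuous functions $(\dot\psi c)^2/c'H_Mc$ decrease in $M$ to the ratio that defines $V$. By compactness, their maxima $V_M$ decrease to $V$. Fix a large $M$ and a small $\varepsilon>0$.

Lemma A.1 and Assumption 3(b) show that $\vartheta-\vartheta_0=o_P(1)$ uniformly on $\mathcal S_{\lceil\varepsilon n\rceil}$. For such points, and for $t\ge\varepsilon n/2$ with $M_t\le M$, Assumption 3(a) gives, uniformly,
$$
\Delta_t(\theta)=\dot h_t'(\vartheta-\vartheta_0)+O(M\|\vartheta-\vartheta_0\|^2)+O_P(n^{-1}). \tag{A.9}
$$
Sum the squares over those $t\le\varepsilon n$ to which (A.9) applies. The ergodic theorem and Lemma A.1 give $\|\vartheta-\vartheta_0\|=O_P(L/\sqrt n)$, uniformly on $\mathcal S_{\lceil\varepsilon n\rceil}$.

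Consider a block with $(b-1)L\ge\varepsilon n$, and let $\delta_b=\langle\vartheta\rangle_b$. Since $L^2/n=o(\iota)$, we have uniformly in such blocks
$$
\langle\psi\rangle_b=\dot\psi\delta_b+o_P(\iota),\qquad
\langle\Delta_t\rangle_b=\dot h_t'\delta_b+o_P(\iota)\quad\text{if }M_t\le M .
$$
If the block is clean, then for all $t\in I_b$
$$
(|\langle d_t\rangle_b|+\iota)^2\ge(\dot h_t'\delta_b)^2\,1\{M_t\le M\}+\iota^2/4 .
$$
By stationarity, the ergodic theorem and Markov's inequality, all but $o_P(\bar b)$ blocks satisfy
$$
L^{-1}\sum_{t\in I_b}\dot h_t\dot h_t'1\{M_t\le M\}\succeq(1-\varepsilon)H_M .
$$
In a block with all these properties,
$$
L^{-1}\sum_{t\in I_b}(|\langle d_t\rangle_b|+\iota)^2\ge(1-\varepsilon)\delta_b'H_M\delta_b+\iota^2/4 .
$$
By Cauchy–Schwarz, $\langle\psi\rangle_b^2$ is at most $V_M/(1-\varepsilon)+o_P(1)$ times the right side. Hence
$$
J_b\ge J\equiv\{V_M/(1-\varepsilon)+\varepsilon\}^{-1}.
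$$
The cap in (2.2) does not affect this bound, since $g_t=n$ for one $t$ already gives $J_b\ge n^2/L$.

Thus $\rho\ge1-2\varepsilon$ w.p.a.1. Apply (A.7) with $v_\pm=v$ and $c=1+\sqrt\varepsilon$. W.p.a.1,
$$
n\hat s^2=n^2/A^2\le(1+C\sqrt\varepsilon)\,v/J,
$$
with an absolute constant $C$. Let $\varepsilon\downarrow0$ and $M\uparrow\infty$.

(ii) Finiteness of $H$ gives $\max_t\|\dot h_t\|=o_P(\sqrt n)$. By (4.1), the differences $h_t(\theta_{n,i})-h_t(\theta_0)$ are uniformly $o_P(1)$, and their squares sum to $O_P(1)$. By (A.1) and Lemma A.1(a), $\theta_{n,i}\in\mathcal S_n$ w.p.a.1.

Apply (2.5) to $\theta_{n,i}$ and $\theta^*$. By (A.3), replacing the differences of $d_t$ by those of $\Delta_t$ changes the sum by $O_P(L^4)$. Then (4.1) and Cauchy–Schwarz give
$$
\frac An\{\dot\psi c_i+o_P(1)\}=\frac1n\sum_tw_t\,c_i'\dot h_t+o_P(1).
$$
Let $w_t^*=(vV)^{-1/2}\dot\psi H^{-1}\dot h_t$. Expressing $H^{-1}\dot\psi'$ in the basis $(c_i)$ yields
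$$
\frac An\{V+o_P(1)\}=\sqrt{vV}\,\frac1n\sum_tw_tw_t^*+o_P(1).
$$
Both $n^{-1}\sum w_t^2$ and $n^{-1}\sum(w_t^*)^2$ converge to $1/v$. Cauchy–Schwarz therefore gives $A/n\le(vV)^{-1/2}+o_P(1)$. Part (i) gives the reverse inequality.

It follows that $n\hat s^2\to vV$ and $n^{-1}\sum w_tw_t^*\to1/v$ in probability. Thus $n^{-1}\sum(w_t-w_t^*)^2=o_P(1)$, and so $n^{-1/2}\sum(w_t-w_t^*)e_t=o_P(1)$. Theorem 4.1 now gives (4.2). ∎

### Theorem 5.1

(i) Assumption 1 holds with $e_t=\epsilon_t^2-1$, and $\log|\Theta_n|=O(\log n)$. The function $\psi$ is bounded, so we may enlarge the constant in Assumption 2 if necessary. It remains to find $\theta^*$.

Given the data, $\sigma_t^2(\theta)$ is a polynomial in $\theta$ with nonnegative coefficients and degree at most $t+1$. Let $\bar\theta$ have every coordinate at its upper grid value $U$.

When the presample values are at most $n$, we have $E_0x_t^2\le C^tn$. Markov's inequality and the variance recursion then give $\max_{t\le n}\sigma_t^2(\bar\theta)\le e^{Cn}$ w.p.a.1.

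Set to zero each coordinate of $\theta_0$ that is smaller than $Ue^{-n^2}$. This changes $\sigma_t^2$ by at most $e^{-n^2}\sigma_t^2(\bar\theta)$, and leaves it at least $1/K$. Round the remaining coordinates up to the grid. This multiplies $\sigma_t^2$ by a factor between 1 and $e^{(n+1)/n^3}$.

The resulting $\theta^*$ satisfies $\max_t|h_t(\theta^*)-h_t(\theta_0)|\le1/n$ and $\|\vartheta^*-\vartheta_0\|\le Cn^{-3}$ w.p.a.1. Assumption 2 follows, and Theorem 4.1 applies.

(ii) In this part, $c_0,c_1,\dots$ and $C,C_1$ are positive constants that depend only on $K,\nu,p,q$ and $j$.

The moment conditions and Hölder's inequality bound $E|e_t|$ below. The positive and negative parts of $e_t$ have equal means and bounded second moments. Hence, for some $c_0>0$, the variable $\epsilon_t^2$ falls in each of
$$
\mathcal U_1=[0,1-c_0],\qquad\mathcal U_2=[1+c_0,1/c_0]
$$
with probability at least $c_0$.

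Fix $s\ge1$ and condition on $\mathcal F_{s-1}$. Regard $\sigma_{s+j}^2(\theta)$ as a function $f_\theta(\mathbf u)$ of $\mathbf u=(\epsilon_s^2,\dots,\epsilon_{s+j-1}^2)$, with the returns generated under $\theta_0$. By induction in (5.1), $f_\theta$ is affine in each coordinate separately and has nonnegative coefficients.

The weight of $x_s^2$ in $\sigma_{s+j}^2(\theta)$ is $\phi_j(\vartheta)$. Therefore
$$
f_\theta(1,0,\dots,0)-f_\theta(0,\dots,0)=\phi_j(\vartheta)\,\sigma_s^2, \tag{A.10}
$$
where $\sigma_s^2$ is the true variance. Call $s$ *favorable* if $f_{\theta_0}(1,\dots,1)\le C_1\sigma_s^2$. This event is $\mathcal F_{s-1}$-measurable.

*Favorable times are frequent.* Let $k=\max(p,q)$ and $t\ge k$. Suppose that $\epsilon_i^2\in\mathcal U_2$ for all $t-k<i\le t+j$. Given $\mathcal F_{t-k}$, this has probability at least $c_0^{k+j}$.

Let $s$ maximize $\sigma_s^2$ over $t-k<s\le t$. Since $\omega\le\sigma_s^2$, at most $j$ steps of (5.1) give $\sigma_i^2\le C_1\sigma_s^2$ for all $t-k<i\le t+j$, for a suitable $C_1$. By monotonicity, $f_{\theta_0}(1,\dots,1)\le\sigma_{s+j}^2$. Thus $s$ is favorable.

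*Favorable times are informative.* Let $s$ be favorable, with $s$ and $s+j$ in $I_b$. For each of the $j$ coordinates, pick one value in $\mathcal U_1$ and one in $\mathcal U_2$. These values generate $2^j$ points $\mathbf u$.

A function that is affine in each coordinate is determined by its values at these points. The interpolation coefficients for its values at $(1,0,\dots,0)$ and $(0,\dots,0)$ are bounded by a constant. Apply this to $f_\theta-f_{\theta_0}$, and use (A.10) and $f_{\theta_0}(\mathbf u)\le C\sigma_s^2$. We get
$$
\phi_j(\vartheta)-\phi_j(\vartheta_0)=\sum_{\mathbf u}\gamma_{\mathbf u}\Big\{\frac{f_\theta(\mathbf u)}{f_{\theta_0}(\mathbf u)}-1\Big\},\qquad|\gamma_{\mathbf u}|\le C,
$$
where the $\gamma_{\mathbf u}$ do not depend on $\theta$.

Let $\Delta(\theta;\mathbf u)=\tau(\log f_\theta(\mathbf u)-\log f_{\theta_0}(\mathbf u))$. Then
$$
\Big|\phi_j(\vartheta)-\phi_j(\vartheta_0)-\sum_{\mathbf u}\gamma_{\mathbf u}\Delta(\theta;\mathbf u)\Big|\le C\sum_{\mathbf u}\Delta(\theta;\mathbf u)^2 . \tag{A.11}
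$$
If no logarithm is truncated, this follows from (A.2). Otherwise the sum on the right is at least 1, while the left side is bounded.

Put $Y_t=|\langle\Delta_t\rangle_b|+Q_t$, and write $Y(\mathbf u)$ for $Y_{s+j}$ as a function of $\mathbf u$. The distributions $\pi_b^\pm$ are $\mathcal F_{s-1}$-measurable. Applying $\langle\cdot\rangle_b$ in (A.11) shows that at least one of the $2^j$ points satisfies $Y(\mathbf u)\ge c_1|\langle\psi\rangle_b|$.

Now draw the $2j$ values independently, each from the law of $\epsilon_t^2$ conditioned on the relevant set $\mathcal U_1$ or $\mathcal U_2$. The law of each of the $2^j$ points is at most $c_0^{-j}$ times the law of $(\epsilon_s^2,\dots,\epsilon_{s+j-1}^2)$. A union bound gives
$$
P\big(Y_{s+j}\ge c_1|\langle\psi\rangle_b|\ \big|\ \mathcal F_{s-1}\big)\ge(c_0/2)^j .
$$

*Conclusion.* Split each block into windows of length $k$ and combine the last two steps. Given $\mathcal F_{(b-1)L}$, the expected number of $t\in I_b$ with $Y_t\ge c_1|\langle\psi\rangle_b|$ is at least $2c_2L$, for some $c_2>0$. This number is at most $L$, so it is at least $c_2L$ with conditional probability at least $c_2$.

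By the law of large numbers for bounded martingale differences, w.p.a.1 this happens in at least a fraction $2c_2/3$ of the blocks. By Lemma A.3, all but $o(\bar b)$ of those blocks are clean.

In a clean block, $Y_t\le|\langle d_t\rangle_b|+\iota$, so $g_t\ge c_1$ at each of the times just counted. Therefore $J_b\ge c_2c_1^2$ in at least a fraction $c_2/2$ of the blocks w.p.a.1. Lemma A.4 gives $\hat s\le Cn^{-1/2}$.

(iii) We verify Assumption 3, taking $\mathcal F_0$ to contain the infinite past. We use the following standard facts (Berkes, Horváth and Kokoszka, 2003; Francq and Zakoïan, 2004, proofs of Theorems 2.1 and 2.2).

First, a strictly stationary GARCH process is ergodic, has $\beta(1)<1$ at $\vartheta_0$, and has a finite moment of some positive order. Second, define for $\beta(1)<1$
$$
\bar\sigma_t^2(\vartheta)=\frac\omega{1-\beta(1)}+\sum_{i\ge1}\phi_i(\vartheta)x_{t-i}^2 .
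$$
Under the conditions in (iii), with $\epsilon_t^2$ nondegenerate, $\bar\sigma_t^2(\vartheta)=\bar\sigma_t^2(\vartheta_0)$ a.s. implies $\vartheta=\vartheta_0$. Likewise, $c'\partial\bar\sigma_t^2(\vartheta_0)/\partial\vartheta=0$ a.s. implies $c=0$. These two implications rest on comparing the coefficients of the $x_{t-i}^2$ and on coprimeness. They do not use an interior $\vartheta_0$.

Put $\bar h_t=\log\bar\sigma_t^2$. On $\{\beta(1)\le1-\delta\}$, the $\phi_i$ and their first two derivatives decay geometrically and uniformly. Hence $\bar h_t$ is $C^2$ there, and
$$
|h_t(\theta)-\bar h_t(\vartheta)|\le(n+Z_0)\,C\varrho^t
$$
for some $\varrho<1$ and a finite random variable $Z_0$, uniformly over the grid points in this set and $\theta_0$. This proves (a), and (c) is the second implication above.

For (b), first consider $\beta(1)>1-\delta$. Iterating the variance recursion gives $\sigma_t^2(\theta)\ge1/(2K\delta)$ for all large $t$. Choose $\delta$ so small that $P\{\sigma_t^2\le1/(2eK\delta)\}>0$. Then, at a positive limiting fraction of times, $\Delta_t(\theta)=1$ for all such $\theta$ simultaneously.

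On the compact set $\{\beta(1)\le1-\delta,\ \|\vartheta-\vartheta_0\|\ge\varepsilon\}$, the function $\tau(\bar h_t(\vartheta)-\bar h_t(\vartheta_0))^2$ is bounded and continuous, and its mean is positive. The uniform ergodic theorem applies. The minimum in (b) therefore grows linearly in $n$, and Theorem 4.3(i) gives the variance bound.

Finally, let $q=0$ and let $H$ be finite. Then
$$
h_t(\theta)-h_t(\theta_0)=\log\{1+\dot h_t'(\vartheta-\vartheta_0)\}.
$$
Let $c_1,\dots,c_d$ be signed coordinate vectors pointing into the parameter box. Choose grid points within $O(n^{-3})$ of $\vartheta_0+n^{-1/2}c_i$. Since $\max_t\|\dot h_t\|=o_P(\sqrt n)$ and $\sum_t\|\dot h_t\|^2=O_P(n)$, expanding the logarithm gives (4.1). Theorem 4.3(ii) applies. ∎
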